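# A nearly optimal splitting estimator for moment independent importance measures of convex models with log-concave inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgonovo's indices compare whole output densities, and their usual estimators inherit the slow convergence of density estimation. We show that this loss can be avoided when the model is convex and the inputs have a known log-concave law. Using only values of the model, we estimate the index of any input or group of inputs with mean absolute error $O(\varepsilon)$ from an expected number $O(\varepsilon^{-2}\Lambda^7)$ of calls. The constants are absolute. The factor $\Lambda$ is the logarithm of a condition number formed from $\varepsilon$ and rough a priori bounds on the spread of the inputs, the gradient of the model and the concentration of the output. No smoothness, independence or output moment is assumed. The result covers fault trees written as sums over cut sets with correlated lognormal inputs. We also prove that the exponent $2$ cannot be improved on this class. Schemes that treat the other inputs as noise cannot reach it: for a single input, the exponent is at least $3$ for double-loop schemes and at least $4$ for single-loop schemes.

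**Keywords:** importance measures, density-based sensitivity analysis, splitting, multilevel Monte Carlo, log-concavity.

## 1. Introduction

Safety studies often rest on a computer model $Y=\Phi(X)$ with random inputs $X=(X_1,\dots,X_d)$. Global sensitivity analysis asks which inputs drive the uncertainty on $Y$. Since each call to $\Phi$ may be expensive, a method is judged by the number of calls it needs for a given accuracy.

Variance-based indices can be estimated to accuracy $\varepsilon$ with a number of calls of order $\varepsilon^{-2}$ [4], but they describe only one feature of the output. Borgonovo's index $\delta$ [1] measures the change in the entire output distribution when an input is fixed. It involves the $L_1$ distance between two unknown probability density functions (PDFs), and is much harder to compute.

Available methods include double-loop schemes [1, 5], partitions of a given sample [6, 7], kernel estimators combined with a metamodel [8] and the single-loop method of Wei et al. [2]. Derennes, Morio and Simatos [3] found that the single-loop method can be off by about 40% on a sum of two Gaussian variables. They replaced it with a nonparametric importance sampling estimator, which they proved consistent. Its remaining error comes from kernel density estimation and can still be large: on products of four to six lognormal variables they report relative errors from 115% to 251%. To our knowledge, the guarantees published for estimators of $\delta$ do not provide the Monte Carlo rate over any broad nonparametric class of models.

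Our starting point is that the three main examples of [3] share a structure which their estimator does not use. On a suitable scale, and after a slight truncation in one case, each is a convex function of a log-concave random vector. For such models, Theorem 8 gives an estimator with

$$
\mathbb E|\hat\delta_I-\delta_I|\le C\varepsilon,\qquad \mathbb E[\text{number of calls}]\le C\varepsilon^{-2}\Lambda^7 .
$$

Here $I$ is any group of inputs, $C$ is absolute, and $\Lambda$ is the logarithmic condition number (2), computed from bounds that are assumed known. The dimension and the tails matter only through $\Lambda$. When $\Lambda$ is of order $\ln(1/\varepsilon)$, a Borgonovo index therefore costs no more than a Sobol index, up to logarithms.

In [3], importance sampling is applied after the model has been run. We use it to decide where to run the model. A branching process steers the calls towards a thin shell $\{y-h<\Phi\le y\}$, so that the cost of resolving the output at scale $h$ is a power of $\ln(1/h)$. The bandwidth can then be taken small enough for its bias to be negligible.

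Several ingredients come from earlier work.

- Splitting goes back to Kahn and Harris [11] and is familiar in reliability as subset simulation [12].
- The closest construction is the path branching of Giles and Haji-Ali [13] for digital options. They split a Brownian path at geometric times into a fixed number of branches. Their analysis rests on a second moment bound for the conditional probability of ending near a boundary, which they verify for elliptic diffusions under conditions on that boundary.
- Our particles follow Eldan's stochastic localization [14], in the Gaussian channel form of [15]. Particle methods along such paths are used to condition diffusion models [16].
- The outer loop combines nonparametric importance sampling [3, 18] with multilevel Monte Carlo for nested expectations [17].

The new elements are a branching rule that reads the number of offspring from a single output value, and an inequality (Lemma 4) that controls this rule for every convex model, with absolute constants. Conditional Monte Carlo and likelihood ratio methods [9, 10] also estimate densities at the Monte Carlo rate, but they need analytical access to the model.

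Section 2 gives the setting. Section 3 establishes lower bounds, first for the usual schemes and then for all algorithms. Section 4 constructs and analyzes the estimator, Section 5 treats examples and Section 6 concludes. The longer proofs are in the appendices.

## 2. Borgonovo's importance measure for convex models

### 2.1. Definition and cost

Let $\mu$ be the law of $X$, and let $I$ be a nonempty strict subset of $\{1,\dots,d\}$. With $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, Borgonovo's index is

$$
\delta_I=\mathbb E\,d_{TV}(P_{Y|X_I},P_Y)=d_{TV}(P_{X_I,Y},\,P_{X_I}\otimes P_Y).\tag{1}
$$

When the PDFs exist, this equals $\frac12\mathbb E\|f_Y-f_{Y|X_I}\|_{L_1}$. We write $\mu^x$ for the law of $X$ given $X_I=x$, viewed as a measure on the corresponding affine subspace.

The law $\mu$ is known, and only calls to $\Phi$ are counted. In particular, sampling from $\mu$, from $\mu^x$, or from these laws reweighted by a Gaussian factor is free. If $\mu$ is Gaussian, all of them are explicit Gaussian laws. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise.

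### 2.2. Assumptions

A law is *$t$-strongly log-concave* if it has a PDF $e^{-V}$ such that $V(x)-t|x|^2/2$ is convex, with values in $(-\infty,\infty]$. It is *log-concave* if this holds with $t=0$. Fix $\varepsilon\in(0,1/8]$.

**(A1)** The law $\mu$ is log-concave, and $\Phi$ is finite and convex on the interior of its support.

**(A2)** We know $\sigma>0$ such that either $\mu$ is $\sigma^{-2}$-strongly log-concave, or $\mathbb E|X-\mathbb EX|^2\le\sigma^2$.

**(A3)** We know $G,r>0$ such that
$$
\mathbb P(|\nabla\Phi(X)|>G)\le\varepsilon^2,\qquad \sup_y\mathbb P(y\le Y\le y+r)\le\varepsilon .
$$

The gradient exists almost everywhere and is never evaluated. Under (A1), such numbers $\sigma,G,r$ exist whenever $Y$ has no atom. Crude values suffice, because the cost depends on them only through

$$
\Lambda=\ln\frac{\max(1,\sigma G/r)}{\varepsilon}.\tag{2}
$$

For instance, if $\mathbb E|\nabla\Phi(X)|^2\le A^2$ and $f_Y\le B$, we may take $G=A/\varepsilon$ and $r=\varepsilon/B$. Then $\Lambda\le\ln\max(1,\sigma AB)+3\ln(1/\varepsilon)$.

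**Remark 1.** The index is unchanged by strictly monotone transformations of $Y$ and of each $X_i$. It is therefore enough that the assumptions hold after known transformations of this kind. This covers concave models, and models that are convex in logarithmic coordinates.

### 2.3. Standard facts

We use the following facts, in which $W_2$ is the quadratic Wasserstein distance and $\mathrm{KL}$ the relative entropy.

**(F1)** Marginals of log-concave functions are log-concave [21]. Hence, if $\rho$ is log-concave and $\Phi$ is convex, then $y\mapsto\rho(\Phi\le y)$ is log-concave.

**(F2)** Let $\rho$ be $t$-strongly log-concave. Every $G$-Lipschitz function has variance at most $G^2/t$ under $\rho$, and $W_2^2(\rho',\rho)\le\frac2t\mathrm{KL}(\rho'\|\rho)$ for every law $\rho'$ [22, 23].

**(F3)** If $F$ is the cumulative distribution function (CDF) of a real variable $Y$, then $\mathbb P(F(Y)\le u)\le u$. Consequently, for $M\ge1$,
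$$
\mathbb E\ln\frac1{F(Y)}\le1,\qquad \mathbb E(1-F(Y))^M\le\frac1M,\qquad \mathbb E\min\Big(M,\frac1{F(Y)}\Big)\le1+\ln M .
$$

## 3. Lower bounds for the estimation of Borgonovo's indices

### 3.1. Single-loop and double-loop schemes

A *single-loop scheme* is any estimator computed from $N$ independent copies of $(X_I,Y)$ and auxiliary randomness. This includes the single-loop method of [2] and the estimators of [3, 6], for any bandwidth or partition.

A *double-loop scheme* chooses $N$ values $x$, possibly adaptively and with repetitions. For each of them it observes a fresh draw from the law of $Y$ given $X_I=x$.

Both kinds of scheme treat the remaining inputs as unrecorded noise. Neither can reach the Monte Carlo rate, even on well-conditioned convex models.

**Proposition 2.** *Let $X$ be uniform on $[-1,1]^s\times[0,1]$, let $I=\{1,\dots,s\}$ and let $\gamma>0$. Suppose that a scheme has mean absolute error at most $\varepsilon$ for every convex $5$-Lipschitz model with $f_Y\le1$. Then, for $\varepsilon$ small enough and some $c=c(s,\gamma)>0$:*

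1. *$N\ge c\,\varepsilon^{-(s+3)+\gamma}$ if the scheme is single-loop;*
2. *$N\ge c\,\varepsilon^{-3+\gamma}$ if the scheme is double-loop.*

The proof, in Appendix A, uses the moment matching method [19, 20].

### 3.2. Arbitrary algorithms

The next bound applies to every randomized algorithm that evaluates $\Phi$ exactly at adaptively chosen points. It is proved in Appendix B.

**Proposition 3.** *For every small enough $\varepsilon$ there are an input law and a family of models satisfying (A1)–(A3), with common values of $\sigma,G,r$ and with $\Lambda\le C\ln(1/\varepsilon)$, for which the following holds. Any algorithm that estimates $\delta_{\{1\}}$ with mean absolute error at most $\varepsilon$ throughout the family makes an expected number of calls at least $c\,\varepsilon^{-2}$ on one of its members.*

## 4. The splitting estimator

We first normalize the problem. Under the second alternative of (A2), replace $\mu$ by
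$$
\mu'(dx)=z^{-1}e^{-\varepsilon|x-\mathbb EX|^2/(2\sigma^2)}\mu(dx).
$$
The normalizing constant satisfies $z\ge1-\varepsilon/2$, and $z\mu'\le\mu$. Thus $d_{TV}(\mu,\mu')\le\varepsilon/2$, and by (1) the index changes by at most $3\varepsilon/2$. The assumptions hold for $\mu'$ with $(2\varepsilon,\sigma/\sqrt\varepsilon)$ in place of $(\varepsilon,\sigma)$, now under the first alternative. This at most doubles $\Lambda$. Next, divide $X$ by $\sigma$ and replace $G$ by $\max(r,\sigma G)$.

From now on we may therefore assume that $\mu$ is $1$-strongly log-concave, that $G\ge r$ and $\varepsilon\le1/4$, and that $\Lambda=\ln(G/(r\varepsilon))$. Almost every $\mu^x$ is also $1$-strongly log-concave. Set

$$
h=\varepsilon^2r,\quad R=h+\frac G\varepsilon,\quad n=\lceil\varepsilon^{-2}\rceil,\quad L=1+\Big\lceil2\log_2\frac G{\varepsilon h}\Big\rceil,\quad M=\Big\lceil\frac L\varepsilon\Big\rceil.\tag{3}
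$$

The numbers $L$, $\ln M$ and $\ln(nR/h)$ are at most $C\Lambda$. Moreover $L\ge2$ and $\ln(R/h)\ge\Lambda\ge1$.

### 4.1. Estimation of the output density at a point

Let $\rho$ be $\mu$ or one of the $\mu^x$, and let $F$ be the CDF of $Y$ under $\rho$. We aim at the smoothed density $f^h(y)=(F(y)-F(y-h))/h$. For every $\chi\ge0$ it satisfies

$$
\int f^h(y)\chi(y)\,dy=\mathbb E_\rho\,\frac1h\int_Y^{Y+h}\chi(y)\,dy.\tag{4}
$$

Fix $y\in\mathbb R$ and $w>0$. A *particle* of generation $j$ is a pair $(\rho_j,v)$ made of an input law and a weight. A *draw* from $\rho_j$ consists in calling $\Phi$ at independent points of law $\rho_j$ until one satisfies $\Phi\le y$, and returning that point. The draw fails if $M$ attempts are unsuccessful.

**Step S1.** Start from the particle $(\rho,w)$ of generation $0$.

**Step S2.** Each particle $(\rho_j,v)$ makes one draw, called its *probe*. The probe of the initial particle is allowed a single attempt. If the probe fails, the particle is discarded. Otherwise let $S\ge0$ be the value of $y-\Phi$ at the probe.

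**Step S3.** If $j<L$, set $v'=h+S$ and make a Poisson number, with mean $v/v'$, of further independent draws from $\rho_j$. Each successful draw $X'$ creates a child $(\rho_{j+1},v')$, where
$$
\rho_{j+1}(dx)\propto e^{-2^{j}|x-Z|^2/2}\rho_j(dx),\qquad Z=X'+2^{-j/2}\xi,
$$
and $\xi$ is a fresh standard Gaussian vector. The children proceed to Step S2.

**Step S4.** If $j=L$, the particle scores $v/h$ when $S<h$ and $v\le3h$, and scores $0$ otherwise. Return the total score $T=T(\rho,y,w)$.

The law $\rho_j$ is $2^j$-strongly log-concave, so the particles localize as the generations pass. A particle whose outputs fall just below $y$ receives many light children. A particle whose outputs are far from $y$ receives few.

### 4.2. Theoretical properties of $T$

The variance is controlled by the next lemma. Its first part is classical for distributions with increasing failure rate [24]. Its second part shows that one localization step cannot concentrate much more mass in the shell than the probe suggests. We use the convention $0\ln(1/0)=0$.

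**Lemma 4.** *Let $\nu$ be log-concave, and let $S\ge0$ be concave on a convex set carrying $\nu$. Put $p=\nu(S<h)$ and $m=\int S\,d\nu$.*

*(i) For $u\ge h$ we have $p\le\frac hu\ln\frac1{\nu(S\ge u)}$. Moreover $\nu(S\ge m)\ge1/e$ and $pm\le h$.*

*(ii) Suppose that $\nu$ is $t$-strongly log-concave. Let $X\sim\nu$ and $Z=X+\xi/\sqrt t$, with $\xi$ an independent standard Gaussian vector. Let $\nu'$ be the law of $X$ given $Z$, and let $p'=\nu'(S<h)$. Then*
$$
(h+m)\,\mathbb E[p'^2]\le2hp\Big(3+2\ln\frac1p\Big).\tag{5}
$$

**Proof.** (i) By (F1), $H(u)=-\ln\nu(S\ge u)$ is convex. It vanishes at $0$ and tends to infinity, so $m<\infty$. For $u\ge h$,
$$
p=1-e^{-H(h)}\le H(h)\le\frac huH(u).
$$
Jensen's inequality and (F3), applied to $-S$, give $H(m)\le\int H(S)\,d\nu\le1$. If $m\ge h$, taking $u=m$ yields $pm\le h$. If $m<h$, this bound is obvious.

(ii) If $m<h$ or $p=0$, the claim follows from $\mathbb E[p'^2]\le\mathbb Ep'=p$. Otherwise let $A=\{S<h\}$ and $D=\{S\ge m\}$. Since $\nu'$ is log-concave, part (i) gives
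$$
\mathbb E[p'^2]\le\frac hm\,\mathbb E\Big[\nu'(A)\ln\frac1{\nu'(D)}\Big].\tag{6}
$$

Let $\nu_A=\nu(\cdot|A)$ and $\nu_D=\nu(\cdot|D)$. Let $\varphi,\varphi_A,\varphi_D$ be the PDFs of $Z$ when $X$ has law $\nu,\nu_A,\nu_D$ respectively. Bayes' formula reads $\nu'(A)=p\,\varphi_A(Z)/\varphi(Z)$, and similarly for $D$. Hence
$$
\mathbb E\Big[\nu'(A)\ln\frac1{\nu'(D)}\Big]
=p\Big(\ln\frac1{\nu(D)}+\mathrm{KL}(\varphi_A\|\varphi_D)-\mathrm{KL}(\varphi_A\|\varphi)\Big)
\le p\big(1+\mathrm{KL}(\varphi_A\|\varphi_D)\big).
$$

Two Gaussian laws with covariance $t^{-1}\mathrm{Id}$ and means $x,x'$ have relative entropy $t|x-x'|^2/2$. By joint convexity of relative entropy, $\mathrm{KL}(\varphi_A\|\varphi_D)\le\frac t2W_2^2(\nu_A,\nu_D)$. We also have $\mathrm{KL}(\nu_A\|\nu)=\ln(1/p)$ and $\mathrm{KL}(\nu_D\|\nu)\le1$. The triangle inequality and (F2) then give
$$
\mathrm{KL}(\varphi_A\|\varphi_D)\le\big(\sqrt{\ln(1/p)}+1\big)^2\le2\ln\frac1p+2 .
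$$
Insert these bounds in (6) and use $h+m\le2m$. □

Let $\mathcal B$ be the set where $\Phi$ is not differentiable or $|\nabla\Phi|>G$. By (A3), $\mu(\mathcal B)\le\varepsilon^2$.

**Lemma 5.** *Suppose that the inputs have a $t$-strongly log-concave law $\nu$, and let $F_\nu$ be the CDF of $Y$. If $u\ge G/(\varepsilon\sqrt t)$, then*
$$
\mathbb E_\nu\frac{F_\nu(Y-u)}{F_\nu(Y)}\le3\varepsilon+\frac{2\nu(\mathcal B)}\varepsilon .
$$

**Proof.** By convexity, $\Phi$ is $G$-Lipschitz outside $\mathcal B$. It therefore agrees there with a $G$-Lipschitz function on the whole space. For an independent copy $Y'$ of $Y$, (F2) and Chebyshev's inequality give
$$
\mathbb E F_\nu(Y-u)=\mathbb P(Y'\le Y-u)\le2\nu(\mathcal B)+\frac{2G^2}{tu^2}\le2\nu(\mathcal B)+2\varepsilon^2 .
$$
The ratio in the statement is at most $\mathbf 1\{F_\nu(Y)\le\varepsilon\}+F_\nu(Y-u)/\varepsilon$. We conclude with (F3). □

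These lemmas give the bias, the second moment and the cost of $T$. The proof is in Appendix C.

**Proposition 6.** *There are functions $0\le\tilde f\le f^h$ and $b\ge0$, which depend on $\rho$ but not on $w$, with the following properties.*

*(a) $\mathbb ET=w\tilde f(y)$, and $\int(f^h-\tilde f)\le5\varepsilon+2\rho(\mathcal B)/\varepsilon$.*

*(b) If $F(y)=0$ then $T=0$. Otherwise*
$$
\mathbb E[T^2]\le\frac{(\mathbb ET)^2}{F(y)}+6L\,wf^h(y)\ln\frac e{hf^h(y)} .
$$

*(c) The expected number of calls is at most $1+wb(y)$. For every set $\Omega\subset\mathbb R$ of Lebesgue measure $|\Omega|$,*
$$
\int_\Omega b\le2L(1+\ln M)\ln\Big(1+\frac{|\Omega|}h\Big).
$$

### 4.3. The sampling distribution

To integrate over $y$ we need a function of small integral that dominates $f^h$. Draw a pilot sample $Y^1,\dots,Y^n$ of independent outputs under $\mu$, and set

$$
g(y)=\frac{24}n\sum_{k=1}^n\frac{\mathbf 1\{0\le y-Y^k\le R\}}{h+y-Y^k},\qquad \Gamma=\int g=24\ln\Big(1+\frac Rh\Big).\tag{7}
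$$

This kernel gives comparable mass to all dyadic scales between $h$ and $R$, so no local scale has to be estimated. We have $\Lambda\le\Gamma\le C\Lambda$, and the set $\Omega=\{g>0\}$ has measure at most $nR$.

**Lemma 7.** *For $\rho=\mu$, we have $\mathbb E\int f^h\,\mathbf 1\{g<f^h\}\le37\varepsilon$.*

**Proof.** Fix $y$ with $f^h(y)>0$. Let $\nu=\mu(\cdot\,|\,\Phi\le y)$ and $S=y-\Phi$, so that $p=hf^h(y)/F(y)$. Lemma 4(i) and Markov's inequality give $\nu(S\le2h/p)\ge1/2$.

Suppose first that $\nu(S>R)\le1/4$. The number of indices $k$ with $0\le y-Y^k\le\min(R,2h/p)$ is then binomial with mean at least $nF(y)/4$. By Chebyshev's inequality, it is at least $nF(y)/8$ except with probability at most $16/(nF(y))$. Each such index contributes at least $8p/(nh)$ to $g(y)$, and then $g(y)\ge f^h(y)$.

If instead $\nu(S>R)>1/4$, then $4F(y-R)/F(y)>1$. In both cases,
$$
\mathbb P\big(g(y)<f^h(y)\big)\le\min\Big(1,\frac{16}{nF(y)}\Big)+4\,\frac{F(y-R)}{F(y)} .
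$$
Integrate against $f^h$ using (4). By (F3), the first term contributes at most $\varepsilon+16/(n\varepsilon)\le17\varepsilon$. The second contributes at most $4\,\mathbb E[F(Y-G/\varepsilon)/F(Y)]\le20\varepsilon$, by Lemma 5. □

### 4.4. The estimator of $\delta_I$

Let $J=\lceil\log_2(\Lambda^4/\varepsilon^2)\rceil$.

**Step D1.** Generate the pilot sample and form $g$.

**Step D2.** A *trial of level $\ell$* draws $x\sim P_{X_I}$ and $y\sim g/\Gamma$ independently. It then generates $2^\ell$ independent copies of each of $T(\mu,y,1/g(y))$ and $T(\mu^x,y,1/g(y))$. With $\bar T$ and $\bar T^x$ the two averages, set
$$
U_\ell=\min(1,\bar T,\bar T^x).
$$
Compute $U_{\ell-1}$ in the same way from the first half of the copies, with $U_{-1}=0$.

**Step D3.** For $\ell=0,\dots,J$, let $\bar D_\ell$ be the average of $U_\ell-U_{\ell-1}$ over $2^{J-\ell}$ trials of level $\ell$. All trials are independent given the pilot sample. Return
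$$
\hat\delta_I=1-\Gamma\sum_{\ell=0}^J\bar D_\ell .
$$

**Theorem 8.** *There is an absolute constant $C$ such that, under (A1)–(A3), for every $d$ and every nonempty strict subset $I$,*
$$
\mathbb E|\hat\delta_I-\delta_I|\le C\varepsilon ,
$$
*and the expected number of calls to $\Phi$ is at most $C\varepsilon^{-2}\Lambda^7$.*

We write $F,f^h,\tilde f$ for the functions associated with $\mu$, and $F_x,f_x^h,\tilde f_x$ for those associated with $\mu^x$. The next lemma bounds the smoothing bias. It allows the conditional laws to be very concentrated, or to have atoms.

**Lemma 9.** *Let $\omega_x=1-d_{TV}(P_{Y|X_I=x},P_Y)$. Then $\omega_x\le\int\min(f^h,f_x^h)\le\omega_x+5\varepsilon$.*

**Proof.** The first inequality holds because convolution does not increase total variation. For the second, let $a=\inf\{y:\min(F(y),F_x(y))\ge\varepsilon\}$, and split the integral into three parts.

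One of the two laws gives mass at most $\varepsilon$ to $(-\infty,a)$. By (4), the integral over this interval is at most $\varepsilon$.

The integral over $[a,a+r+h]$ is at most $\mathbb P(a-h\le Y\le a+r+h)\le2\varepsilon$, by (A3).

Finally, $\ln F$ is concave on $[a,\infty)$ with values in $[\ln\varepsilon,0]$. At almost every $y\ge a+r$, its derivative $\lambda$ is therefore at most $\ln(1/\varepsilon)/r$, and so $h\lambda\le\varepsilon$. By concavity again,
$$
f^h(y+h)\le F(y)\,\frac{e^{h\lambda}-1}h\le e^{\varepsilon}F'(y).
$$
The same holds for $F_x$. The remaining integral is thus at most $e^\varepsilon\int\min(F',F_x')\le e^\varepsilon\omega_x\le\omega_x+2\varepsilon$. □

**Proof of Theorem 8.** Let $\mathbb E_g$ denote expectation given the pilot sample. For a trial $(x,y)$, define
$$
U_\infty=\min\Big(1,\frac{\tilde f(y)}{g(y)},\frac{\tilde f_x(y)}{g(y)}\Big),\qquad
\tilde\omega=\Gamma\,\mathbb E_gU_\infty=\iint\min(g,\tilde f,\tilde f_x)\,dy\,P_{X_I}(dx).
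$$

*Bias.* We have the pointwise bound
$$
0\le\min(f^h,f_x^h)-\min(g,\tilde f,\tilde f_x)\le(f^h-\tilde f)+(f_x^h-\tilde f_x)+f^h\mathbf 1\{g<f^h\}.
$$
The average of $\mu^x(\mathcal B)$ over $x$ is $\mu(\mathcal B)\le\varepsilon^2$. Proposition 6(a) and Lemmas 7 and 9 therefore give
$$
\mathbb E|\tilde\omega-(1-\delta_I)|\le C\varepsilon.\tag{8}
$$

*Inner error.* Fix $\rho$ equal to $\mu$ or $\mu^x$, and drop the index $x$. For $y\in\Omega$, let $\bar T$ be the average of $m=2^\ell$ copies of $T(\rho,y,1/g(y))$. Put
$$
a=\mathbb E_g\bar T\le\frac{f^h(y)}{g(y)},\qquad \mathcal E(y)=\mathbb E_g\big[(\bar T\wedge1-a\wedge1)^2\big].
$$
Both truncated quantities lie in $[0,1]$, so $\mathcal E(y)\le2a$. Since $\bar T\ge0$, we also have $|\bar T\wedge1-a\wedge1|\le|\bar T-a|/\max(1,a)$. Combining these bounds with Proposition 6(b) and $a^2/\max(1,a)^2\le a$, we obtain
$$
g(y)\,\mathcal E(y)\le\frac{f^h(y)}m\Big[\min\Big(2m,\frac1{F(y)}\Big)+6L\ln\frac e{hf^h(y)}\Big].
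$$

By (4) and (F3), $\int f^h\min(2m,1/F)\le1+\ln(2m)$. For the second term we use $u\ln(1/u)\le u\ln(1/v)+v$ with $u=hf^h(y)$ and $v=h/(nR)$. This gives
$$
\int_\Omega f^h\ln\frac e{hf^h}\le2+\ln\frac{nR}h .
$$
Since $J\le C\Lambda$, it follows that $\int_\Omega g\,\mathcal E\le C\Lambda^22^{-\ell}$ for $\ell\le J$, uniformly in $\rho$. The quantity $(U_\ell-U_\infty)^2$ is at most the sum of the squared errors for $\mu$ and for $\mu^x$. Hence
$$
\Gamma^2\,\mathbb E_g\big[(U_\ell-U_\infty)^2\big]\le C\,\Gamma\Lambda^22^{-\ell}\le C\Lambda^32^{-\ell}.\tag{9}
$$

*Multilevel sum.* For $\ell\ge1$, (9) shows that $\Gamma\bar D_\ell$ has conditional variance at most $C\Lambda^32^{-J}$. The same holds for $\ell=0$ because $0\le U_0\le1$. The conditional means telescope to $\Gamma\,\mathbb E_gU_J$, whose distance to $\tilde\omega$ is also controlled by (9). Therefore
$$
\mathbb E_g\big[(1-\hat\delta_I-\tilde\omega)^2\big]\le C(J+2)\Lambda^32^{-J}\le C\varepsilon^2 .
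$$
Together with (8), this proves the error bound.

*Cost.* By Proposition 6(c), one copy of $T$ at a point $y\sim g/\Gamma$ needs on average at most $1+\Gamma^{-1}\int_\Omega b\le C\Lambda^2$ calls. Each level uses $2^{J+1}$ copies. The expected total is at most $n+C(J+1)2^J\Lambda^2\le C\varepsilon^{-2}\Lambda^7$. □

**Remark 10.** Two extensions follow directly.

1. Stop the algorithm at ten times its expected cost bound, and take the median of $O(\ln(1/\alpha))$ independent runs. By Markov's and Hoeffding's inequalities, the error is then at most $C\varepsilon$ with probability at least $1-\alpha$, under a deterministic budget. The resulting confidence interval accounts for the bias.
2. The group $I$ may be drawn afresh in each trial from any known distribution. The proof is unchanged, so any weighted average of indices can be estimated at the cost of one index.

## 5. Examples

### 5.1. Fault trees and multiplicative models

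Consider a finite sum
$$
Y=\sum_kc_k\prod_{i=1}^dX_i^{a_{ki}},\qquad c_k>0,\quad a_{ki}\ge0,\quad 1\le\sum_ia_{ki}\le q.\tag{10}
$$
This is the usual sum over cut sets for the top event of a fault tree. It includes the risk assessment model of [3] and the products of lognormal variables studied there.

**Corollary 11.** *Let $Y$ have the form (10), with $q$ known. Suppose that $(\ln X_1,\dots,\ln X_d)$ has a known nondegenerate Gaussian law, whose covariance matrix has condition number $\kappa$. For $\varepsilon\le1/8$, any $\delta_I$ can be estimated with mean absolute error at most $\varepsilon$ from an expected number of calls at most*
$$
C\varepsilon^{-2}\ln^7(qd\kappa/\varepsilon).
$$

**Proof.** As a function of $U=(\ln X_i)_i$, the variable $\ln Y$ is a log-sum-exp of affine functions, hence convex. Its gradient is a convex combination of the vectors $(a_{ki})_i$. Its norm is thus at most $q$, and its component along $v=(1,\dots,1)/\sqrt d$ is at least $1/\sqrt d$.

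Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the covariance matrix. Given the projection of $U$ on $v^\perp$, the variable $\langle U,v\rangle$ is Gaussian with variance at least $\lambda_{\min}$. So the PDF of $\ln Y$ is at most $\sqrt{d/\lambda_{\min}}$. By Remark 1, Theorem 8 applies with $\sigma=\sqrt{\lambda_{\max}}$, $G=q$ and $r=\varepsilon\sqrt{\lambda_{\min}/d}$. It remains to divide $\varepsilon$ by a constant. □

The bound does not depend on the number of cut sets. It is also unchanged when the covariance matrix is multiplied by a constant, which makes the output tail arbitrarily heavy.

### 5.2. The linear model and the cantilever beam

The linear Gaussian model of [3] satisfies (A1) directly.

For the cantilever beam of [2, 3], the logarithm of the displacement is convex in the logarithms of the six inputs. These inputs are normal with coefficient of variation $0.08$, and their correlation matrix $Q$ has off-diagonal row sums at most $0.2$. Condition the standardized inputs $z_i$ to satisfy $|z_i|\le4$. This changes their law by less than $4\times10^{-4}$ in total variation.

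The log-inputs then have a log-concave law. Indeed, the Hessian of their potential is congruent to
$$
Q^{-1}+\mathrm{diag}\Big(\frac{(Q^{-1}z)_i}{12.5+z_i}\Big),
$$
and the eigenvalues of this matrix are at least $1/1.2-5/8.5>0$. Theorem 8 therefore applies to the truncated model.

### 5.3. Nonsmooth models

Many standard outputs are convex or concave without being differentiable. Examples are the lifetime of a series system, the completion time of a project, the maximum flow in a network with random capacities, the value of a linear program with random right-hand side, and the largest eigenvalue of a symmetric matrix that is affine in the inputs. Theorem 8 applies to each of them when the inputs are log-concave, the output is finite and bounds as in (A2)–(A3) are available.

## 6. Conclusion

For convex models with known log-concave inputs, a Borgonovo index can be estimated with $\varepsilon^{-2}$ calls, up to a power of the logarithmic condition number $\Lambda$. The exponent $2$ is optimal, and it is out of reach of single-loop and double-loop schemes that treat the other inputs as noise.

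The result concerns the order of the number of calls. We have not optimized the constants or the power of $\Lambda$, and we report no numerical experiments, so we claim no advantage at small budgets. The budget is paid for each index, whereas a single-loop sample serves all indices at once. For non-Gaussian inputs, the method also requires sampling from auxiliary log-concave laws. It remains open whether all $d$ first-order indices of a convex model can be obtained for nearly the price of one.

## Appendix A. Proof of Proposition 2

In this appendix, constants may depend on $s$ and $\gamma$.

*The models.* Let $\psi$ be smooth, nonzero and compactly supported in $(0,1)$. For an integer $k$ and $0\le j<k$, put $\psi_j(y)=\psi(k(y-3/2)-j)$. We use $K$ functions $\zeta_\alpha$ with disjoint supports:

- in the single-loop case, the $K=k^{s+1}$ functions $k^{-2}\psi_j(y)\prod_{i\le s}\psi'(kx_i-j_i)$, with $0\le j,j_i<k$;
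- in the double-loop case, the $K=k$ functions $k^{-2}x_1\psi_j(y)$.

For $\theta\in[-1,1]^K$, $x\in[-1,1]^s$ and $y>0$, set
$$
B(x,y)=\ln y-\frac{|x|^2}{4s}+\zeta(x,y),\qquad \zeta=c_0\sum_\alpha\theta_\alpha\zeta_\alpha .
$$
The first two derivatives of $\zeta$ are $O(c_0)$, uniformly in $k$ and $\theta$. For $c_0$ small, $B$ is therefore concave, and strictly increasing in $y$. Define $\Phi$ by $B(x,\Phi(x,u))=u$. Its epigraph is $\{u\le B(x,y)\}$, so it is convex. Its values lie in $[1,e^{5/4}]$, and implicit differentiation shows that it is $5$-Lipschitz for $c_0$ small.

On the strip $3/2<y<5/2$ we have $0<B<1$, so the conditional PDF of $Y$ is $1/y+\partial_y\zeta$. Since $\int\zeta\,dx=0$, the unconditional PDF there is $1/y$. Outside the strip nothing depends on $\theta$, and $f_Y\le1$ everywhere. Integrating $|\partial_y\zeta|$ gives
$$
\delta_I=\delta^0+\frac{c_1}{kK}\sum_\alpha|\theta_\alpha|,\tag{A.1}
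$$
where $\delta^0$ and $c_1>0$ do not depend on $k$ or $\theta$.

*Two priors.* Fix an integer $q$. The function $|\theta|$ is not a polynomial on $[-1,1]$. By the Hahn–Banach theorem, there are laws $\pi_0,\pi_1$ on $[-1,1]$ that share their first $q$ moments and whose first absolute moments differ by some $\Delta>0$. Draw the $\theta_\alpha$ independently from one of them, and take $k=\lfloor c_1\Delta/(40\varepsilon)\rfloor$. By (A.1), the law of large numbers and Markov's inequality, the scheme identifies the prior with error probability at most $1/10+o(1)$ as $\varepsilon\to0$.

*Reduction to a Poisson process.* Consider a Poisson process on the strip with intensity $20N(1/y+\partial_y\zeta)\,\lambda(dx)\,dy$. Here $\lambda=P_{X_I}$ in the single-loop case. In the double-loop case, $\lambda$ is the sum of the unit masses at $\pm(1,0,\dots,0)$.

An output falls in the strip with probability $\ln(5/3)$, whatever $x$ and $\theta$. In the double-loop case its conditional PDF on the strip is affine in $x_1$, so it is a known mixture of the PDFs at $x_1=\pm1$. In both cases the scheme can thus be simulated from the points of the process, unless fewer than $N$ points of a required type are available. That event has probability less than $1/100$. For small $\varepsilon$, the laws of the process under the two priors must therefore be at total variation distance at least $1/2$.

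*Comparison of the two laws.* The restrictions of the process to the supports of the $\zeta_\alpha$ are independent, and the rest does not depend on $\theta$. On one support, let $\mathcal L_\theta$ be the likelihood ratio with respect to $\theta_\alpha=0$. The exponential formula for Poisson processes gives $\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=e^{\tau\theta\theta'}$, where
$$
\tau=20Nc_0^2\int y\,(\partial_y\zeta_\alpha)^2\,\lambda(dx)\,dy\le\frac{CN}{k^2K}.
$$
If $\tau\le1$, then
$$
\mathbb E_0\Big(\int\mathcal L_\theta\,d(\pi_0-\pi_1)\Big)^2=\sum_{j>q}\frac{\tau^j}{j!}\Big(\int\theta^j\,d(\pi_0-\pi_1)\Big)^2\le7\tau^{q+1}.
$$
Summing over the supports, the total variation distance is at most $2K\tau^{(q+1)/2}$. Thus $\tau\ge(4K)^{-2/(q+1)}$, an inequality that also holds if $\tau>1$. It follows that $N\ge ck^2K^{1-2/(q+1)}$. Taking $q$ large proves both claims. □

## Appendix B. Proof of Proposition 3

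Let $k=\lceil\varepsilon^{-3}\rceil$ and $d=k+1$, and let the inputs be independent standard exponential variables. For $A\subset\{2,\dots,d\}$, consider the series system
$$
\Phi_A(x)=-\min\Big(x_1,\;k\min_{j\in A}x_j\Big),\qquad \theta=\frac{|A|}k .
$$
This function is convex, and $-Y$ is exponential with rate $1+\theta\le2$. The assumptions hold with $\sigma^2=d$, $G=k$ and $r=\varepsilon/2$.

Given $X_1=x$, the law of $-Y$ has PDF $\theta e^{-\theta u}$ on $(0,x)$ and an atom at $x$. Hence
$$
1-\delta_{\{1\}}=\int_0^\infty e^{-u}\min\big(\theta e^{-\theta u},(1+\theta)e^{-(1+\theta)u}\big)\,du .
$$
Evaluating the integral gives
$$
\delta_{\{1\}}=\Delta(\theta):=\frac1{1+\theta}+\frac1{2+\theta}\Big(\frac\theta{1+\theta}\Big)^{2+\theta},\qquad \Delta'(1/2)=-0.397\ldots<-\frac13 .
$$

Put each $j$ in $A$ independently with probability $1/2+\eta$ or $1/2-\eta$, where $\eta=60\varepsilon$. With probability $1-o(1)$, $\theta$ is within $\eta/2$ of its mean. Then $\Delta(\theta)$ is at least $10\varepsilon$ away from $\Delta(1/2)$, on a side determined by the sign. So the algorithm identifies the sign with error probability at most $1/10+o(1)$.

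Suppose that its expected number of calls is at most $N$ for every $A$. Allowing at most $10N$ calls adds at most $1/10$ to the error probability.

A call at $x$ can be answered by inspecting the indices $j\ge2$ in increasing order of $x_j$ until a member of $A$ is found or none is left. The membership bits, listed in the order of their first inspection, can be taken as the initial terms of an i.i.d. Bernoulli sequence. Each call reads at most up to the next $1$ in this sequence. Since $1/2-\eta\ge1/3$, the expected number of bits read is at most $30N$. Allowing at most $300N$ bits adds at most another $1/10$ to the error probability.

We obtain a test between the Bernoulli parameters $1/2\pm\eta$ that uses at most $300N$ observations and errs with probability at most $1/3$ under each. One observation has relative entropy at most $C\eta^2$. Pinsker's inequality gives $N\eta^2\ge c$. □

## Appendix C. Proof of Proposition 6

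If $F(y)=0$, the first probe fails, and we set $\tilde f(y)=b(y)=0$. Assume that $F(y)>0$.

*A single line of descent.* Let $X\sim\rho$, $Y=\Phi(X)$ and $Z_j=X+2^{-j/2}\xi_j$, with independent standard Gaussian vectors $\xi_j$. Let $\rho_j$ be the law of $X$ given $Z_0,\dots,Z_{j-1}$, and let $F_j$ be the CDF of $\Phi$ under $\rho_j$. This construction does not depend on $y$. Write $\mathbb E^y$ for expectation given $Y\le y$. With $S=y-\Phi$, define
$$
\nu_j=\rho_j(\cdot\,|\,\Phi\le y),\qquad p_j=\nu_j(S<h),\qquad q_j=1-(1-F_j(y))^M .
$$

Under $\mathbb E^y$, the law of $X$ given $Z_0,\dots,Z_{j-1}$ is $\nu_j$. Thus $(p_j)$ is a martingale with $p_0=hf^h(y)/F(y)$. A draw from $\rho_j$ succeeds with probability $q_j$, and it then has law $\nu_j$. So the transition from $\rho_j$ to $\rho_{j+1}$ under $\mathbb E^y$ is exactly the transition from a parent to a child.

Let $V_j=h+S_j$, where $S_j$ is drawn from the law of $S$ under $\nu_j$, independently of everything else given $\rho_j$. It represents the weight passed to the children.

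*(a) Mean.* A particle of weight $v$ makes on average $v/v'$ draws for children of weight $v'$. Apart from failures, weight is therefore conserved in expectation. Backward induction on the generation gives $\mathbb ET=w\tilde f(y)$, with
$$
\tilde f(y)=\frac{F(y)}h\,\mathbb E^y\Big[p_L\,\nu_{L-1}(S\le2h)\prod_{j=0}^{L-1}q_jq_{j+1}\Big]\le f^h(y).
$$
The factors after $p_L$ lie in $[0,1]$, so one minus their product is at most the sum of their complements. Hence
$$
f^h(y)-\tilde f(y)\le\frac1h\,\mathbb E\Big[\mathbf 1\{Y\le y<Y+h\}\Big(\frac{F_{L-1}(y-2h)}{F_{L-1}(y)}+\sum_{j=0}^{L-1}(2-q_j-q_{j+1})\Big)\Big].
$$
On the event in the indicator, the ratio is at most $F_{L-1}(Y-h)/F_{L-1}(Y)$, and $1-q_j\le(1-F_j(Y))^M$.

Now integrate over $y$. By (F3), applied given $\rho_j$, the sum contributes at most $2L/M\le2\varepsilon$. By the choice of $L$, Lemma 5 applies to $\rho_{L-1}$ with $t=2^{L-1}$ and $u=h$. Since $\mathbb E\rho_{L-1}(\mathcal B)=\rho(\mathcal B)$, the ratio contributes at most $3\varepsilon+2\rho(\mathcal B)/\varepsilon$. This proves (a).

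*(b) Second moment.* For $j\ge1$, the total score generated by a particle $(\rho_j,v)$ has mean at most $vp_j/h$. Write its second moment as $v\,u_j(\rho_j,v)$. Step S4 gives $u_L\le3p_L/h$.

For $1\le j<L$, given a successful probe, this total is a compound Poisson sum. Its mean is at most $vp_j/h$. Its variance is the Poisson mean $v/V_j$ times the second moment of one summand. Hence
$$
u_j(\rho_j,v)\le\frac{vp_j^2}{h^2}+\mathbb E^y\big[u_{j+1}(\rho_{j+1},V_j)\,\big|\,\rho_j\big].
$$

The first probe succeeds with probability $F(y)$. Since $L\ge2$, the mean score of a particle of generation $1$ is proportional to its weight. Given any successful first probe, the mean of $T$ is therefore $\mathbb ET/F(y)$. Iterating the last inequality yields
$$
\mathbb E[T^2]\le\frac{(\mathbb ET)^2}{F(y)}+wF(y)\Big(\frac1{h^2}\sum_{j=0}^{L-2}\mathbb E^y[V_jp_{j+1}^2]+\frac{3p_0}h\Big).\tag{C.1}
$$

Given $\rho_j$, the variables $V_j$ and $p_{j+1}$ are independent. The law $\nu_j$ is $2^j$-strongly log-concave, because $\{\Phi\le y\}$ is convex. Lemma 4(ii) and Jensen's inequality for the concave function $p\mapsto p(3+2\ln(1/p))$ give
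$$
\mathbb E^y[V_jp_{j+1}^2]\le2h\,\mathbb E^y\Big[p_j\Big(3+2\ln\frac1{p_j}\Big)\Big]\le2hp_0\Big(3+2\ln\frac1{p_0}\Big).
$$
The last term of (C.1) is thus at most $6Lwf^h(y)\ln(e/p_0)$. Since $p_0\ge hf^h(y)$, this proves (b).

*(c) Cost.* A draw from $\rho_j$ needs on average at most $\kappa_j=\min(M,1/F_j(y))$ calls. By Bayes' formula, $\mathbb E^y[1/F_{j+1}(y)\,|\,\rho_j]\le1/F_j(y)$. Jensen's inequality then gives $\mathbb E^y[\kappa_{j+1}\,|\,\rho_j]\le\kappa_j$. So a draw made in Step S3, together with the probe of the child it may create, needs on average at most $2\kappa_j$ calls.

By conservation of weight, the expected number of calls is at most
$$
1+2wF(y)\sum_{j=0}^{L-1}\mathbb E^y\frac{\kappa_j}{V_j}.
$$
Given $\rho_j$, the variable $V_j$ has the same law as $h+y-Y$ under $\mathbb E^y$. Moreover $F_j(y)\ge F_j(Y)$ when $Y\le y$. The cost is therefore at most $1+wb(y)$, with
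$$
b(y)=2\sum_{j=0}^{L-1}\mathbb E\Big[\frac{\mathbf 1\{Y\le y\}}{h+y-Y}\min\Big(M,\frac1{F_j(Y)}\Big)\Big].
$$
For fixed $Y$, the integral of the first factor over $y\in\Omega$ is largest when $\Omega=[Y,Y+|\Omega|]$, where it equals $\ln(1+|\Omega|/h)$. By (F3), the second factor has expectation at most $1+\ln M$. This proves (c). □

## References

[1] E. Borgonovo, A new uncertainty importance measure, *Reliab. Eng. Syst. Saf.* 92 (2007).

[2] P. Wei, Z. Lu, X. Yuan, Monte Carlo simulation for moment-independent sensitivity analysis, *Reliab. Eng. Syst. Saf.* 110 (2013).

[3] P. Derennes, J. Morio, F. Simatos, A nonparametric importance sampling estimator for moment independent importance measures, *Reliab. Eng. Syst. Saf.* 187 (2019).

[4] A. Janon, T. Klein, A. Lagnoux, M. Nodet, C. Prieur, Asymptotic normality and efficiency of two Sobol index estimators, *ESAIM Probab. Stat.* 18 (2014).

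[5] Q. Liu, T. Homma, A new computational method of a moment-independent uncertainty importance measure, *Reliab. Eng. Syst. Saf.* 94 (2009).

[6] E. Plischke, E. Borgonovo, C. L. Smith, Global sensitivity measures from given data, *European J. Oper. Res.* 226 (2013).

[7] E. Borgonovo, G. B. Hazen, E. Plischke, A common rationale for global sensitivity measures and their estimation, *Risk Anal.* 36 (2016).

[8] S. Rahman, The f-sensitivity index, *SIAM/ASA J. Uncertain. Quantif.* 4 (2016).

[9] P. L'Ecuyer, F. Puchhammer, A. Ben Abdellah, Monte Carlo and quasi-Monte Carlo density estimation via conditioning, arXiv:1906.04607.

[10] P. J. Laub, R. Salomone, Z. I. Botev, Monte Carlo estimation of the density of the sum of dependent random variables, arXiv:1711.11218.

[11] H. Kahn, T. E. Harris, Estimation of particle transmission by random sampling, *Nat. Bur. Standards Appl. Math. Ser.* 12 (1951).

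[12] S.-K. Au, J. L. Beck, Estimation of small failure probabilities in high dimensions by subset simulation, *Probab. Eng. Mech.* 16 (2001).

[13] M. B. Giles, A.-L. Haji-Ali, Multilevel path branching for digital options, arXiv:2209.03017.

[14] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[15] A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* 68 (2022).

[16] L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei, J. P. Cunningham, Practical and asymptotically exact conditional sampling in diffusion models, *NeurIPS* (2023).

[17] M. B. Giles, T. Goda, Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI, *Stat. Comput.* 29 (2019).

[18] P. Zhang, Nonparametric importance sampling, *J. Amer. Statist. Assoc.* 91 (1996).

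[19] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999).

[20] J. Jiao, Y. Han, T. Weissman, Minimax estimation of the $L_1$ distance, *IEEE Trans. Inform. Theory* 64 (2018).

[21] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).

[22] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).

[23] S. G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.* 10 (2000).

[24] R. E. Barlow, F. Proschan, *Mathematical Theory of Reliability*, Wiley, 1965.
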